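# The Limits of Composite Initialization for Real Gaussian Phase Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract:** Phase retrieval asks for a signal in $\mathbb R^n$ given $m$ phaseless measurements. The composite initializer of Luo, Lin and Wang forms two spectral matrices from disjoint groups of measurements and takes an eigenvector of a linear combination. We determine what can be gained from $k$ such matrices, arbitrary weights, and an arbitrary rule for combining them. For noiseless real Gaussian measurements with $m\ge Cn$ and $k\le cn/\log m$, the best possible error has order $n/(m\sqrt k)$. Thus two matrices cannot beat the order $n/m$, while sufficiently many beat the optimal spectral method by any constant factor. For positive weights, when $k$, $m/n$ and $n/(k\log m)$ tend to infinity, the optimal constant is $3^{7/4}/(4\pi)$. If the weights must lie in $[1,2]$, the best error is instead $(n/m)\min\{1,\sqrt n/k\}$, up to a logarithmic factor.

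**Keywords:** phase retrieval; spectral method; composite initialization; information-theoretic lower bound

## 1. Introduction

In real Gaussian phase retrieval, a unit vector $x_0\in\mathbb R^n$ is to be recovered from

$$b_i=|\langle a_i,x_0\rangle|,\qquad i=1,\dots,m,\tag{1}$$

where the $a_i$ are independent $\mathcal N(0,I_n)$ vectors. The error of a unit vector $\hat x$ is $\operatorname{dist}(\hat x,x_0)=\min_\pm\|\hat x\pm x_0\|$. Non-convex solvers usually start from an eigenvector of a *spectral matrix* $\sum_iw_ia_ia_i^{\mathrm T}$, whose weights are computed from the magnitudes. This article asks how much information about $x_0$ several such matrices can hold.

### 1.1. Prior Art

The spectral method [2] and the maximal correlation method [4] emphasize large magnitudes. The null vector method [3] keeps only the smallest ones. Luo, Lin and Wang [1] use both ends. They form $M_1$ from the $T_1$ smallest measurements and $M_2$ from the $T_2$ largest, and return the bottom eigenvector of $M_1-\alpha M_2$. Their estimate [1, (45)] gives an error of order $n/m$ when $T_1$ is a large fixed multiple of $n$.

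The limiting accuracy of one matrix with bounded weights $w_i=\mathcal T(b_i)$ was found by Lu and Li [5] and by Mondelli and Montanari [6]. Luo, Alghamdi and Lu [7] optimized over $\mathcal T$. For model (1) with $m/n$ fixed, the best limiting squared correlation is $1/(1+\beta)$, where

$$\mathbb E\,\frac{\beta(Z^2-1)^2}{Z^2+\beta}=\frac nm,\qquad Z\sim\mathcal N(0,1).$$

For large $m/n$ this is an error of about $\sqrt{2/\pi}\,n/m$. Other measurement ensembles are treated in [8,9]. These results on spectral methods do not cover nonlinear combinations of several matrices, or weights outside this class. In a related rank-one model with several groups of samples, Behne and Reeves [10] showed that a linear combination is already optimal among all estimators.

### 1.2. This Work

We allow $k$ spectral matrices on disjoint index sets, followed by any estimator. For $m\ge Cn$ and $k\le cn/\log m$, Theorem 1 shows the following.

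1. The optimal error has order $n/(m\sqrt k)$. The lower bound allows arbitrary real weights and unlimited computation.
2. For positive weights, the constant is $3^{7/4}/(4\pi)\approx0.544$ when $k$, $m/n$ and $n/(k\log m)$ tend to infinity.
3. With few matrices, the gain requires steep weights. If the absolute weights within each matrix differ by a factor at most $e^\Delta$, no improvement in order over $n/m$ is possible while $k\Delta=O(\sqrt n)$. For weights in $[1,2]$ we find the optimal error up to a factor $\log^{3/2}n$.

The lower bounds use integration by parts as in the van Trees inequality [11], with the matrix that appears in the constrained Cramér–Rao bound [12]. The main new step is a motion of the signal and the measuring vectors that fixes every magnitude and every spectral matrix. The upper bounds use the null vector [3] and alternating projections [13,14] as subroutines.

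### 1.3. Article Organization and Notations

Section 2 defines the class of methods and gives the algorithm. Section 3 contains the analysis and ends with the main result. Section 4 concludes. The appendices cover order statistics and the standard facts (F1)–(F4).

We assume $b_1\le\dots\le b_m$. The *energy* of an index set $\mathcal S$ is $E(\mathcal S)=\sum_{i\in\mathcal S}b_i^2$. Norms are Euclidean or operator norms, $\circ$ is the entrywise product, and $\operatorname{sgn}0=0$. Constants $c,C$ are absolute unless a subscript shows a dependence. We put

$$N=n-1,\qquad \varepsilon=\frac{n}{m\sqrt k},\qquad \kappa=\frac{3^{7/4}}{4\pi}.$$

The constant $\kappa$ enters through the identity

$$J(\lambda):=\int_0^\infty\frac{\lambda\,dt}{\lambda+\pi t^3/6}=\Big(\frac{\lambda}{\kappa^2}\Big)^{1/3}.\tag{2}$$

## 2. The Formulation of $k$-Composite Methods

**Definition 1.** A *$k$-composite method* chooses, as measurable functions of $b$, disjoint and possibly empty sets $\mathcal I_1,\dots,\mathcal I_k$ and nonzero real weights $w_i$. It forms

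$$M_j=\sum_{i\in\mathcal I_j}w_ia_ia_i^{\mathrm T},\qquad j=1,\dots,k,$$

and returns a unit vector $\hat x$ that is a measurable function of $(b,M_1,\dots,M_k)$.

The initializers of [2–7] have $k=1$, and that of [1] has $k=2$. Independent randomization does not affect our lower bounds, since one can condition on it.

Disjointness is essential. Simultaneous diagonalization [15] of $\sum_{i\le n}a_ia_i^{\mathrm T}$ and $\sum_{i\le n}i\,a_ia_i^{\mathrm T}$ recovers $a_1,\dots,a_n$ up to sign. Almost surely, $\pm x_0$ are then the only unit vectors with the observed magnitudes.

Our construction uses all the eigenvectors of each matrix. If the weights decrease very fast, these are close to the Gram–Schmidt vectors of the $a_i$. Orthogonalizing $a_i$ perturbs its inner product with $x_0$ by noise of variance about $E_i/n$, where $E_i$ is the energy of its predecessors in its own set. If the $O(n)$ smallest measurements are shared among $k$ sets, this variance is $O(\varepsilon^2)$. What remains is a phase retrieval problem with small noise.

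---

**Algorithm 1: A $k$-composite method.**

**Input:** sorted $\{b_i\}$, the corresponding $\{a_i\}$, $k$, and a constant $L$. Put $T=\lceil Ln/k\rceil$, $p=kT$ and $t_*=2\lceil\log_2n\rceil$. Keep only $b=(b_1,\dots,b_p)$.

1. Let $\mathcal I_j=\{j,j+k,\dots,j+(T-1)k\}$. Give its $l$-th element the weight $m^{-3l}$ (*steep weights*) or $2-l/T$ (*mild weights*). Form $M_1,\dots,M_k$.
2. If $i$ is the $l$-th element of $\mathcal I_j$, let $\tilde a_i$ be an eigenvector of norm $\sqrt n$ for the $l$-th largest eigenvalue of $M_j$. Let $\tilde A$ have rows $\tilde a_i^{\mathrm T}$.
3. Let $v_0$ minimize $\|\tilde Av\|$ over unit vectors.
4. For $0\le t<t_*$, set $v_{t+1}=\tilde A^\dagger(b\circ\operatorname{sgn}(\tilde Av_t))$.
5. With $\Lambda_i=(1/L+\pi i^3/(6n^3))^{-1}$, let $v$ minimize $\sum_i\Lambda_i(\langle\tilde a_i,v\rangle-b_i\operatorname{sgn}\langle\tilde a_i,v_{t_*}\rangle)^2$.

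**Output:** $\hat x=v/\|v\|$.

---

## 3. Theoretical Analysis

Throughout, we assume

$$n\ge C,\qquad m\ge Cn,\qquad 1\le k\le cn/\log m.\tag{3}$$

Statements involving $o(\cdot)$ refer to the regime

$$k\to\infty,\qquad m/n\to\infty,\qquad k\log m=o(n),\tag{4}$$

and hold in probability when the quantities are random.

Replacing $a_i$ by $-a_i$ changes no data, so we take $\langle a_i,x_0\rangle=b_i$. Choose an orthogonal $O$ with $Oe_1=x_0$. The matrix with rows $a_i^{\mathrm T}$ is then

$$A=[\,b,\ D\,]\,O^{\mathrm T},$$

where $D$ is a standard Gaussian matrix with $N$ columns and rows $d_i^{\mathrm T}$, independent of $(b,O)$. For the lower bounds, $x_0$ is uniform on the sphere and $O$ is Haar distributed. For the upper bounds, $x_0$ is fixed and we take $O=I$.

We condition on $b$ in the event of the following lemma, which is proved in Appendix A, and delete all unused rows.

**Lemma 1.** *With probability $1-O(1/n)$, we have $\|b\|^2\le2m$, $b_i\le4i/m$ for $\sqrt n\le i\le m/4$, and*

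$$E(\mathcal S)\ge\frac{|\mathcal S|^3}{32m^2}\qquad\text{whenever }|\mathcal S|\ge2\sqrt n.\tag{5}$$

*Under (4), for each fixed $L$ and uniformly in $i\le Ln$,*

$$\sum_{l\le i}b_l^2=\frac{\pi i^3}{6m^2}+o\Big(\frac{n^3}{m^2}\Big).\tag{6}$$

Section 3.1 proves a general information inequality. Sections 3.2 and 3.3 deduce the order and the constant of the lower bounds. Section 3.4 analyzes Algorithm 1, and Section 3.5 collects the results.

### 3.1. An Information Inequality

#### 3.1.1. Motions That Fix the Data

A *scheme* splits the rows into a *head* $\mathcal H$ and *cells*, each cell lying in one $\mathcal I_j$. Each cell is given a nonempty *donor set* in the same $\mathcal I_j$. We require $|w_i|\le2|w_l|$ whenever $l$ is a donor for the cell of $i$, and

$$q:=|\mathcal H|+\#\{\text{cells}\}\le n/2.$$

Let $W=\operatorname{diag}(w_i)$. For $i\notin\mathcal H$ with donor set $\mathcal D_i$, define

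$$F_i=E(\mathcal D_i),\qquad r_i=\frac{b\circ\mathbf 1_{\mathcal D_i}}{F_i},\qquad \tilde r_i=w_iW^{-1}r_i,\qquad \rho_i=r_i-\tilde r_i.$$

In Sections 3.1–3.3, sums over $i$ omit the head. Put

$$\tau=\sum_ir_i,\qquad \nu_i=d_i^{\mathrm T}D^{\mathrm T}\rho_i,\qquad \Omega_i=e_ir_i^{\mathrm T}-\tilde r_ie_i^{\mathrm T},\qquad \Omega(y)=\sum_iy_i\Omega_i,$$

with $\nu_i=0$ on the head. The vectors $r_i$ are nonnegative, $\|r_i\|^2=1/F_i$, and $|\tilde r_i|\le2r_i$ entrywise. If $n_i$ is the size of the cell of $i$, nonnegativity gives

$$\sum_i1/F_i\le\sum_in_i/F_i\le\|\tau\|^2.\tag{7}$$

Let $V$ have the following $q$ orthonormal columns: $e_i$ for $i\in\mathcal H$, and the normalized restriction of $Wb$ to each cell. Two properties follow directly from the definitions.

- $W\Omega(y)$ is antisymmetric and block diagonal with respect to the $\mathcal I_j$. Hence the motion $\dot A=-\Omega(y)A$ fixes every $M_j$, and $\operatorname{tr}\Omega(y)=0$.
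- If $V^{\mathrm T}y=0$, then $\Omega(y)b=y$. Indeed, $r_i^{\mathrm T}b=1$, and $\sum y_ib_i\tilde r_i$ vanishes when summed over any one cell.

Fix a diagonal matrix $\Lambda$ with entries in $[0,L]$, at most $Ln$ of them nonzero. Define

$$Q=I+\tfrac1nD^{\mathrm T}\Lambda D,\qquad G=D^{\mathrm T}V,$$

$$G^+=Q^{-1}G(G^{\mathrm T}Q^{-1}G)^{-1},\qquad K=Q^{-1}-G^+G^{\mathrm T}Q^{-1}.$$

Then

$$KG=0,\qquad KQK=K,\qquad 0\preceq K\preceq I,\qquad \operatorname{tr}K\ge\operatorname{tr}Q^{-1}-q.\tag{8}$$

Write $O^{\mathrm T}\hat x=(u_0,u)\in\mathbb R\times\mathbb R^N$, so that $\operatorname{dist}(\hat x,x_0)\ge\|u\|$. For $s>0$ and $0<\delta\le1$, let $\psi=\psi(\|u\|^2)$ be a smooth cutoff with

$$\mathbf 1\{\|u\|\le s\}\le\psi\le\mathbf 1\{\|u\|\le(1+\delta)s\},\qquad |\psi'|\le1/(\delta s^2).$$

#### 3.1.2. Integration by Parts

**Lemma 2.** *There is a random vector $\zeta=-KD^{\mathrm T}\nu+\zeta'$, with $\mathbb E\|\zeta'\|^2\le C_Ln(\|b\|^2+\|\tau\|^2)$, such that every estimator satisfies*

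$$\mathbb E\Big[\psi\cdot\big((1-\|u\|^2)\operatorname{tr}K-\|u\|\,\|\zeta\|\big)\Big]\le9/\delta.\tag{9}$$

**Proof.** *Step 1: the inequality.* For $1\le\alpha\le N$ let $\xi=Ke_\alpha$, also regarded as a vector of $\mathbb R^n$ orthogonal to $e_1$. Let $X_\alpha$ be the vector field

$$\dot D=-\Omega(D\xi)D-b\xi^{\mathrm T},\qquad \dot O=O(\xi e_1^{\mathrm T}-e_1\xi^{\mathrm T}).$$

Since $V^{\mathrm T}D\xi=0$, we have $\Omega(D\xi)b=D\xi$. Therefore

$$\dot A=[-D\xi,\ \dot D+b\xi^{\mathrm T}]\,O^{\mathrm T}=-\Omega(D\xi)A.$$

So $X_\alpha$ fixes all the $M_j$.

Suppose first that $\hat x$ is a smooth, compactly supported function of the $M_j$ with $\|\hat x\|\le1$. Then $\dot u_0=\xi^{\mathrm T}u$ and $\dot u=-u_0\xi$. For $f_\alpha=\psi u_0u_\alpha$ this gives

$$\sum_\alpha X_\alpha f_\alpha=-\psi u_0^2\operatorname{tr}K+(\psi-2u_0^2\psi')\,u^{\mathrm T}Ku.$$

The last term is at most $9/\delta$ in absolute value.

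For fixed $D$, the motion of $O$ preserves Haar measure. Gaussian integration by parts therefore gives

$$\mathbb EX_\alpha f_\alpha=\mathbb Ef_\alpha\zeta_\alpha,\qquad \zeta_\alpha=\langle\dot D,D\rangle-\operatorname{div}_D\dot D.$$

To justify this, cut off where $\sigma_{\min}(G)$ is small and remove the cutoff using (F2). The field and its first derivatives are bounded by polynomials of bounded degree in $\|D\|$ and $1/\sigma_{\min}(G)$.

Summing over $\alpha$ gives $\mathbb E[\psi(u_0^2\operatorname{tr}K-\|u\|\|\zeta\|)]\le9/\delta$. Approximation in $L^2$ extends this to measurable unit vectors $\hat x$, which proves (9).

*Step 2: a formula for $\zeta$.* Write $\dot D=\sum_\beta K_{\beta\alpha}Z_\beta$, where $Z_\beta=-\Omega(De_\beta)D-be_\beta^{\mathrm T}$. With $y=De_\beta$, and using $\operatorname{tr}\Omega(y)=0$,

$$\langle Z_\beta,D\rangle=-y^{\mathrm T}(\nu+b),\qquad \operatorname{div}Z_\beta=-\sum_i(\Omega_iy)_i=-y^{\mathrm T}\tau'.$$

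Here $\tau'=\sum_i(r_i-(r_i)_ie_i)$, so $0\le\tau'\le\tau$ entrywise.

The pair $(K,G^+)$ is the first block row of the inverse of $\begin{pmatrix}Q&G\\G^{\mathrm T}&0\end{pmatrix}$. Differentiating this inverse gives

$$dK=-K\,dD^{\mathrm T}B^{\mathrm T}-B\,dD\,K,\qquad B=\tfrac1nKD^{\mathrm T}\Lambda+G^+V^{\mathrm T}.$$

The product rule now yields $\zeta=-KD^{\mathrm T}\nu+\zeta'$ with

$$-\zeta'=KD^{\mathrm T}(b-\tau')+(K+\operatorname{tr}K\cdot I)Bb+KD^{\mathrm T}\sum_i\Omega_i^{\mathrm T}B^{\mathrm T}d_i+B\sum_i\Omega_iDKd_i.\tag{10}$$

*Step 3: the size of $\zeta'$.* By (8), $\|KD^{\mathrm T}\Lambda^{1/2}\|\le\sqrt n$. Also $\|G^+\|\le\|Q\|^{1/2}/\sigma_{\min}(G)$. By (F1), (F2) and $\log m\le n$, there is a random $\Xi\ge1$ with $\mathbb E\Xi^6\le C_L$ such that $\|B\|\le\Xi/\sqrt n$ and each of the following is at most $\Xi\sqrt n$:

- $\max_i\|d_i\|$;
- the norm of $D^{\mathrm T}$ on the span of $b-\tau'$ and the $r_i$, which has dimension at most $q+1$;
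- the norm of the matrix with columns $n_i^{-1/2}d_i$, for which we use $\sum_i1/n_i\le q$.

The first two terms of (10) have norm at most $2\Xi\sqrt n(\|b\|+\|\tau\|)$ together. The third equals

$$KD^{\mathrm T}\sum_ir_i\,(B^{\mathrm T}d_i)_i-K\sum_id_i\,(\tilde r_i^{\mathrm T}B^{\mathrm T}d_i).$$

Since $\|B^{\mathrm T}d_i\|\le\Xi^2$, its two parts have norms at most $\Xi^3\sqrt n\|\tau\|$ and $2\Xi^3\sqrt n(\sum_in_i/F_i)^{1/2}$. The fourth term equals

$$B\sum_ie_i\,(r_i^{\mathrm T}DKd_i)-B\sum_i\tilde r_i\,(d_i^{\mathrm T}Kd_i).$$

Its two parts have norms at most $\Xi^3\sqrt n(\sum_i1/F_i)^{1/2}$ and $2\Xi^3\sqrt n\|\tau\|$. Inequality (7) finishes the proof. $\square$

**Lemma 3.** *For every scheme and every $s\le1/4$,*

$$\Pr\big(\operatorname{dist}(\hat x,x_0)\le s\big)\le\frac Cn+\frac{Cs^2}{n}\Big(n\sum_i\|\rho_i\|^2+\|\tau\|^2+\|b\|^2\Big).$$

**Proof.** We have $(\rho_i)_i=0$. For any set $\mathcal S$ of rows outside the head,

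$$\sum_{i\in\mathcal S}\nu_id_i=\sum_{i\in\mathcal S}\sum_{l\ne i}(\rho_i)_l\,(d_id_i^{\mathrm T}-I)d_l+D^{\mathrm T}\sum_{i\in\mathcal S}\rho_i.$$

The vectors $(d_id_i^{\mathrm T}-I)d_l$ are orthogonal in $L^2$ to one another and to the last term. Each has mean square norm $N(N+1)$. Hence

$$\mathbb E\Big\|\sum_{i\in\mathcal S}\nu_id_i\Big\|^2\le n^2\sum_{i\in\mathcal S}\|\rho_i\|^2+9n\|\tau\|^2.\tag{11}$$

Take $\Lambda=0$ and $\delta=1$ in Lemma 2. Then $\operatorname{tr}K=N-q\ge n/3$, and (9) gives

$$\tfrac n4\,\mathbb E\psi\le2s\,(\mathbb E\psi)^{1/2}(\mathbb E\|\zeta\|^2)^{1/2}+9.$$

Solve for $\mathbb E\psi$ and apply (11). $\square$

### 3.2. The Order of the Lower Bounds

#### 3.2.1. Arbitrary Weights

Order each $\mathcal I_j$ by decreasing $|w_i|$. Let $E_i$ be the energy of the predecessors of $i$ in its set, and put $h_i=E_i/(n\varepsilon^2)$. Given $\delta,h_0\in(0,1]$, define the *prefix scheme* as follows.

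- The head is $\{i:h_i<h_0\}$.
- In each $\mathcal I_j$, the cells are the nonempty sets $\{i:h_0(1+\delta)^l\le h_i<h_0(1+\delta)^{l+1}\}$, $l\ge0$.
- The donors of a cell are all predecessors of its first element.

Then $E_i/(1+\delta)\le F_i\le E_i$. There are at most $C_{\delta,h_0}k\log m$ cells, because $h_i\le2m^3$.

In each set the rows with $h_i\le h$ form a prefix. Without its last row, this prefix has energy at most $hn\varepsilon^2=hn^3/(km^2)$. Apply (5) to one such prefix and to their union. For $h\ge h_0$, and counting head rows too,

$$\#\{i\in\mathcal I_j:h_i\le h\}\le5n(h/k)^{1/3},\qquad \#\{i:h_i\le h\}\le5nh^{1/3},\tag{12}$$

provided $1/n$ and $k/n$ are small in terms of $h_0$. Summing over dyadic ranges gives

$$\sum_{h_i\ge h}\frac1{F_i}\le\frac{Ch^{-2/3}}{\varepsilon^2},\qquad \sum_ih_i^{-2/3}\le C_{h_0}n.\tag{13}$$

Donor sets within one $\mathcal I_j$ are nested, so there $r_i^{\mathrm T}r_l=1/\max(F_i,F_l)$. Moreover, $F_l\le F_i$ implies $h_l\le2h_i$. Thus

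$$\|\tau\|^2+\|b\|^2\le2\sum_i\frac{5n(2h_i/k)^{1/3}}{F_i}+2m\le\frac{C_{h_0}\,n}{k^{1/3}\varepsilon^2}.\tag{14}$$

**Lemma 4.** *Every $k$-composite method satisfies $\Pr(\operatorname{dist}(\hat x,x_0)\le t\varepsilon)\le C(t^2+1/n)$ for all $t>0$.*

**Proof.** We may assume $t\le1/4$. Take $\delta=1$ and $h_0=20^{-3}$. Then $q\le n/4+Ck\log m\le n/2$. Since $\|\rho_i\|^2\le4/F_i$, the claim follows from Lemma 3, (13) and (14). $\square$

#### 3.2.2. Weights of Limited Range

**Lemma 5.** *If $|w_i/w_l|\le e^\Delta$ whenever $i,l$ lie in the same set, then for all $t>0$,*

$$\Pr\Big(\operatorname{dist}(\hat x,x_0)\le\frac{t\,n/m}{1+k\Delta/\sqrt n}\Big)\le C(t^2+1/n).$$

**Proof.** Again assume $t\le1/4$. If $k\Delta\ge n/32$, the threshold is at most $32t\varepsilon$, and Lemma 4 applies.

Otherwise put $\omega=16k\Delta/n\le1/2$. Split each $\mathcal I_j$ by the sign of $w_i$ and by cutting the range of $\log|w_i|$ into $\lceil n/(16k)\rceil$ equal intervals. This gives at most $2k+n/8$ classes. Within a class, $|1-w_i/w_l|\le2\omega$.

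By (5), the classes in which the mean of $b_i^2$ is at most $z^2$ contain at most $2\sqrt n+6mz$ rows in total. Let the head be their union for $z_0=n/(30m)$. Let every other class be a cell and its own donor set. Then $q\le n/2$, and

$$\|\tau\|^2=\sum_i\frac{n_i}{F_i}\le\sum_{l\ge0}\frac{2\sqrt n+6m2^{l+1}z_0}{4^lz_0^2}\le\frac{Cm^2}{n}.$$

By (7), $\sum_i\|\rho_i\|^2\le4\omega^2\|\tau\|^2$. The bracket in Lemma 3 is therefore at most $C(1+k^2\Delta^2/n)m^2/n$. $\square$

### 3.3. The Constant of the Lower Bound

**Lemma 6.** *Under (4), for every $\eta>0$, every $k$-composite method with positive weights satisfies $\Pr(\operatorname{dist}(\hat x,x_0)\le(\kappa-\eta)\varepsilon)\to0$.*

**Proof.** By (2), we can choose $0<\lambda<\kappa^2$ and $0<\delta\le1/4$ with

$$(1-3\delta)\sqrt\lambda>\kappa-\eta,\qquad \delta+J((1+\delta)\lambda)<1.$$

Use the prefix scheme with this $\delta$ and with $5h_0^{1/3}=\delta^2/2$. Then $q\le\delta^2n/2+o(n)$. Since the weights are positive, $0\le1-w_i/w_l\le1$ for each donor $l$. Hence $\|\rho_i\|^2\le1/F_i$.

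Fix $R\ge1$, and call a row *low* if $h_0\le h_i\le R$. Set $\Lambda_i=\lambda n\varepsilon^2/(\delta F_i)$ on low rows and $\Lambda_i=0$ elsewhere. By (12), Lemma 2 applies with a constant $L$. By (14), $\zeta'$ has $L^2$ norm $o(n/\varepsilon)$.

*Step 1: the trace of $K$.* Using (6) in the proof of (12) gives

$$\#\{i:h_i\le h\}\le n(6h/\pi)^{1/3}+o(n)$$

uniformly in $h\le R$. Integrating this bound against a decreasing function, we obtain

$$\frac1n\sum_i\frac{\delta\Lambda_i}{1+\delta\Lambda_i}\le\frac1n\sum_{i\text{ low}}\frac{(1+\delta)\lambda}{(1+\delta)\lambda+h_i}\le J((1+\delta)\lambda)+o(1).$$

So the root in (F4), with $\mu=1$, eventually exceeds $\delta$. By (8), with probability tending to one,

$$\operatorname{tr}K\ge\delta(1-\delta)n.\tag{15}$$

*Step 2: the low rows.* Let $D_j$ consist of the rows of $D$ in $\mathcal I_j$ with $h_i\le R$, including the head rows. By (12), it has $o(n)$ rows, uniformly in $j$. Write

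$$D_j=(\Gamma_j/n)^{1/2}D_j',\qquad \Gamma_j=D_jD_j^{\mathrm T}.$$

Let $D'$ be $D$ with each $D_j$ replaced by $D_j'$. By (F3), $D'$ is independent of the $\Gamma_j$. Only $O(n)$ rows are changed, so (F1) gives $\|D-D'\|=o(\sqrt n)$. Let $K'$ be $K$ evaluated at $D'$. Since $\|Q\|$ and $\sqrt n/\sigma_{\min}(G)$ are bounded with probability tending to one, $\|K-K'\|=o(1)$.

The vector $D^{\mathrm T}\rho_i$ involves only predecessors of $i$. Hence $\nu_i=\|D^{\mathrm T}\rho_i\|\gamma_i$, where the $\gamma_i$ are independent standard normals. (If $\rho_i=0$, use an auxiliary normal.) For low $i$, the $\gamma_i$ are functions of the $\Gamma_j$ and the auxiliary variables, so they are jointly independent of $D'$.

Put $\bar\nu_i=\sqrt N\|\rho_i\|\gamma_i$ on low rows and $\bar\nu_i=0$ elsewhere. By (13),

$$\mathbb E\sum_{i\text{ low}}(\nu_i-\bar\nu_i)^2\le2\sum_i\|\rho_i\|^2=O(\varepsilon^{-2}),\qquad \mathbb E\|\bar\nu\|^2=O(n\varepsilon^{-2}).$$

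It follows that

$$K\sum_{i\text{ low}}\nu_id_i=K'D'^{\mathrm T}\bar\nu+o(n/\varepsilon).$$

On low rows, $\operatorname{Var}\bar\nu_i\le n/F_i=\delta\Lambda_i/(\lambda\varepsilon^2)$. Given $D'$, the vector $K'D'^{\mathrm T}\bar\nu$ is therefore centered Gaussian with covariance at most

$$\frac{\delta}{\lambda\varepsilon^2}K'D'^{\mathrm T}\Lambda D'K'\preceq\frac{\delta n}{\lambda\varepsilon^2}K'.$$

Chebyshev's inequality gives

$$\Big\|K\sum_{i\text{ low}}\nu_id_i\Big\|\le\frac1\varepsilon\sqrt{\frac{\delta n\operatorname{tr}K}{\lambda}}+o(n/\varepsilon).$$

By (11), the left side is $O(n/\varepsilon)$ in $L^2$. Its excess over the first term on the right is thus also $o(n/\varepsilon)$ in $L^1$.

*Step 3: conclusion.* Bound the rows with $h_i>R$ by (11), (13) and (14). Together with Step 2, this gives

$$\|\zeta\|\le\frac1\varepsilon\sqrt{\frac{\delta n\operatorname{tr}K}{\lambda}}+\zeta'',\qquad \zeta''\ge0,\qquad \mathbb E\zeta''\le(CR^{-1/3}+o(1))\frac n\varepsilon.$$

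Take $s=(1-3\delta)\sqrt\lambda\,\varepsilon$. On the support of $\psi$, the bracket in (9) is at least

$$(1-o(1))\operatorname{tr}K-(1-2\delta)\sqrt{\delta n\operatorname{tr}K}-\varepsilon\zeta''.$$

The first two terms sum to at least $\delta^2n/2$ on the event (15), and to at least $-n$ always. Hence $\limsup\mathbb E\psi\le C\delta^{-2}R^{-1/3}$. Let $R\to\infty$. $\square$

### 3.4. Analysis of Algorithm 1

In this subsection $A=[b,D]$ has $p$ rows, $L$ is a sufficiently large constant, and $m\ge CLn$. The eigenvectors in step 2 of the algorithm lie in the span of their own group. So $\tilde A=UA$ for a block diagonal matrix $U$. Their signs do not affect the output, and we choose them conveniently.

#### 3.4.1. The Eigenvectors

**Lemma 7.** *The following hold with probability $1-O(1/n)$.*

(a) *For steep weights and $T\le cn$,*

$$U=I-Y/\sqrt n+O\big(T/n+\sqrt{(\log n)/n}\big),\qquad \|U-I\|\le C\sqrt{T/n}.$$

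*Each block of $Y$ is strictly lower triangular with independent standard normal entries. There is also a matrix $D'$, independent of $Y$, with $\|D'-D\|\le C\sqrt{pT/n}$.*

(b) *For mild weights, put $\varphi=Tn^{-1/2}\log^{3/2}n$. If $\varphi\le c$, then $\|U-I\|\le C\varphi$.*

**Proof.** Work in one block, with matrices $A_j$ and $D_j$. Since $T\ge\log m$, the tail bounds below allow a union bound over all blocks.

(a) By (F3), $D_j=S_0D_j'/\sqrt n$, where $S_0$ is lower triangular and $D_j'/\sqrt n$ has orthonormal rows and is independent of $S_0$. The strictly lower part of $S_0$ is the Gaussian matrix $Y$. Jensen's inequality and (F1) give $\mathbb E\|Y\|\le2\sqrt T$, so $\|Y\|\le4\sqrt T$ except with probability $e^{-2T}$. The diagonal entries of $S_0/\sqrt n$ are $1+O(T/n+\sqrt{(\log n)/n})$.

Let $z=S_0^{-1}b_{\mathcal I_j}$, so $\|z\|^2\le CT/n$. The Cholesky factor of $A_jA_j^{\mathrm T}$ is $S_0S_1$, where $S_1$ is that of $I+zz^{\mathrm T}$. With $t_l=1+z_1^2+\dots+z_l^2$,

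$$(S_1)_{ll}=\sqrt{t_l/t_{l-1}},\qquad (S_1)_{il}=z_iz_l/\sqrt{t_lt_{l-1}}\quad(i>l).$$

Hence $\|S_1-I\|\le\|z\|^2$. The normalized Gram–Schmidt vectors are the rows of $S_1^{-1}S_0^{-1}A_j$, and $\sqrt nS_1^{-1}S_0^{-1}$ has the expansion claimed for $U$. The bound on $D'$ follows from $D_j'=\sqrt nS_0^{-1}D_j$.

The sum of the first $l$ terms of $M_j$ has smallest nonzero eigenvalue at least $m^{-3l}n/4$. The remaining terms have total norm at most $4nm^{-3l-3}$. By the Davis–Kahan theorem [20], the projector onto the top $l$ eigenvectors is within $Cm^{-3}$ of the projector onto the first $l$ rows. Taking differences, each unit eigenvector is within $Cm^{-3}$ of its Gram–Schmidt vector. This changes $U$ by $O(\sqrt Tm^{-3})$, which the remainder absorbs.

(b) Write $A_jA_j^{\mathrm T}=n(I+H)$. All entries of $H$ are bounded in absolute value by $h=C\sqrt{(\log n)/n}$. Number the rows $1,\dots,T$ and fix $i$. For $|\mu-w_i|\le1/(3T)$, consider the system

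$$z_i=1,\qquad z_l=\frac{w_l}{\mu-w_l}(Hz)_l\quad(l\ne i).$$

The coefficients satisfy $|w_l/(\mu-w_l)|\le3T/|l-i|$. For small $\varphi$ the system is a contraction in $\ell^1$. Its solution is continuous in $\mu$, with $\|z\|_1\le2$ and $|z_l|\le6hT/|l-i|$ for $l\ne i$.

Since $|w_i(Hz)_i|\le4h\le1/(3T)$, the intermediate value theorem gives a $\mu$ with $\mu-w_i=w_i(Hz)_i$. Then $A_j^{\mathrm T}z$ is an eigenvector of $M_j$ with eigenvalue $n\mu$ and norm $(1+O(\varphi))\sqrt n$. The $T$ intervals for $\mu$ are disjoint, so this is the $i$-th largest eigenvalue. The absolute row and column sums of $U-I$ are $O(\varphi)$, which bounds its norm. $\square$

#### 3.4.2. Recovering the Signs

Put $\bar b=\|b\|/\sqrt p$ and $\bar A=[b/\bar b,D]$. Lemma 1 gives $\bar b\le4p/m$ and $b_p\le24\bar b$.

**Lemma 8.** *With probability $1-O(1/n)$ the following holds for every $U$. If $\|U-I\|\le\theta$ and $1/n\le\theta\le c$, then*

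$$\operatorname{dist}(v_0,x_0)\le C\bar b,\qquad \operatorname{dist}(\hat x,x_0)\le C_L\theta\bar b,$$

*where the second bound also requires $\theta\le c_L$.*

**Proof.** By (F1), $\|\bar A^{\mathrm T}\bar A/p-I\|\le CL^{-1/2}$. By (F1) and a union bound, there is an absolute $\delta_0>0$ such that, for large $L$, any $\delta_0p$ rows of $\bar A$ have norm at most $\sqrt p/20$.

Let $P$ project onto the range of $\tilde A$. It is within $\theta$ of the projector onto the range of $\bar A$. Therefore

$$\|Pz\|\le\|z\|/4\quad\text{if $z$ has at most $\delta_0p$ nonzero entries.}\tag{16}$$

Write $v_0=(u_0,u)$ with $u_0\ge0$. The eigenvector equation is

$$\big((UD)^{\mathrm T}UD-\mu I\big)u=-u_0(UD)^{\mathrm T}Ub,\qquad \mu\le\|Ub\|^2\le p/8.$$

It gives $\|u\|\le C(L^{-1/2}+\theta)\bar b$, which proves the first claim. With $y_t=\tilde Av_t$, it also gives $\|y_0-b\|\le C(L^{-1/2}+\theta)\|b\|$.

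Let $\mathcal S_t=\{i:(y_t)_i\le0\}$ and $z_t=b\circ\operatorname{sgn}(y_t)-b$. On $\mathcal S_t$ we have $|(y_t-b)_i|\ge b_i$. By (5),

$$\|z_t\|\le2\|(y_t-b)_{\mathcal S_t}\|,\qquad |\mathcal S_t|\le2\sqrt n+Cp\big(\|y_t-b\|/\|b\|\big)^{2/3}.\tag{17}$$

Since $PUb=Ub$,

$$y_{t+1}-b=-(I-P)(b-Ub)+Pz_t.\tag{18}$$

For large $L$ and small $\theta$, induction using (16)–(18) shows that $|\mathcal S_t|\le\delta_0p$ and

$$\|y_{t+1}-b\|\le\theta\|b\|+\tfrac12\|y_t-b\|.$$

So $\|y_t-b\|\le3\theta\|b\|$ for $t\ge t_*/2$.

In step 5 of the algorithm, write $v=(1+\chi,v_\perp)$. Then $(\chi\bar b,v_\perp)$ is the weighted least-squares solution with design $U\bar A$ and response $b-Ub+z_{t_*}$. The response has norm at most $7\theta\|b\|$, and the weights have ratio at most $C_L$. Hence $|\chi|\le C_L\theta$ and $\|v_\perp\|\le C_L\theta\bar b$. $\square$

#### 3.4.3. The Constant of the Upper Bound

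**Lemma 9.** *Under (4), Algorithm 1 with steep weights satisfies $\operatorname{dist}(\hat x,x_0)^2\le(\lambda_L+o(1))\varepsilon^2$, where*

$$\int_0^L\frac{\lambda_L\,dt}{\lambda_L+1/L+\pi t^3/6}=1.$$

*Moreover, $\lambda_L\to\kappa^2$ as $L\to\infty$.*

**Proof.** Constants here may depend on $L$. By Lemma 7(a), Lemma 8 applies with $\theta=O(k^{-1/2})$, and

$$b-Ub=g+o(\varepsilon\sqrt n),\qquad g=Yb/\sqrt n.$$

The $g_i$ are independent centered normals with variances $E_i/n$, and are independent of $D'$. The assignment in step 1 gives $E_i\le k^{-1}\sum_{l\le i}b_l^2$. By (6), eventually $\operatorname{Var}g_i\le\varepsilon^2/\Lambda_i$ for all $i$.

Let $A'=[b/\bar b,D']$, and let $P'$ project onto its range. Then $\|U\bar A-A'\|=o(\sqrt n)$ and $\|P-P'\|=o(1)$. Given $D'$, each entry of $(I-P')g$ is Gaussian with variance $O(\varepsilon^2)$. The sum of their fourth powers thus has mean $O(n\varepsilon^4)$. By Cauchy–Schwarz, the restriction of this vector to any set of $o(n)$ entries has norm $o(\varepsilon\sqrt n)$.

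By (17), $|\mathcal S_t|=o(n)$ uniformly in $t\ge t_*/2$. Equations (16)–(18) now give

$$\|z_{t+1}\|\le o(\varepsilon\sqrt n)+\tfrac12\|z_t\|$$

uniformly in these $t$. Hence $\|z_{t_*}\|=o(\varepsilon\sqrt n)$, and

$$(\chi\bar b,v_\perp)=(A'^{\mathrm T}\Lambda A')^{-1}A'^{\mathrm T}\Lambda g+o(\varepsilon).$$

Given $D'$, the main term is centered Gaussian with covariance at most $\varepsilon^2(A'^{\mathrm T}\Lambda A')^{-1}$. This inverse has norm $O(1/n)$. Replacing $D'$ by $D$ and deleting the first column of $A'$ change its trace by $o(1)$, the latter by interlacing. By (F4) with $\mu=0$, the trace tends to $\lambda_L$.

Chebyshev's inequality and $\chi=o(1)$ give the error bound. The limit of $\lambda_L$ follows from (2) and monotone convergence. $\square$

### 3.5. Main Result

**Theorem 1 (Main result).** *There are absolute constants $c,C>0$ for which the following holds in model (1) with $n\ge C$, $m\ge Cn$ and $1\le k\le cn/\log m$. The lower bounds are for $x_0$ uniform on the unit sphere, and the upper bounds are for each fixed unit vector $x_0$.*

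(i) *Every $k$-composite method satisfies*

$$\Pr\Big(\operatorname{dist}(\hat x,x_0)\le\frac{tn}{m\sqrt k}\Big)\le C\Big(t^2+\frac1n\Big)\qquad(t>0).$$

*Some $k$-composite method with positive weights has error at most $Cn/(m\sqrt k)$ with probability at least $1-C/n$.*

(ii) *Suppose $k\to\infty$, $m/n\to\infty$ and $k\log m=o(n)$, and fix $\eta>0$. Every $k$-composite method with positive weights has error at least*

$$\Big(\frac{3^{7/4}}{4\pi}-\eta\Big)\frac{n}{m\sqrt k}$$

*with probability tending to one. Algorithm 1, with steep weights and $L=L(\eta)$, has error at most the same expression with $+\eta$, with probability tending to one.*

(iii) *If the absolute weights within each matrix have ratio at most $e^\Delta$, then*

$$\Pr\Big(\operatorname{dist}(\hat x,x_0)\le\frac{t\,n/m}{1+k\Delta/\sqrt n}\Big)\le C\Big(t^2+\frac1n\Big)\qquad(t>0).$$

*Some $k$-composite method with weights in $[1,2]$ has error at most $C\frac nm\min\{1,\sqrt n\log^{3/2}n/k\}$ with probability at least $1-C/n$.*

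**Proof.** The lower bounds are Lemmas 4, 6 and 5, averaged over $b$ using Lemma 1. The upper bound in (ii) is Lemma 9.

For the other upper bounds, fix a large absolute $L$. Combine Lemmas 7 and 8, with $\theta=C/\sqrt k$ for steep weights and $\theta=C\sqrt n\log^{3/2}n/k$ for mild weights.

If this $\theta$ is too large for the lemmas, the claimed bound has order $n/m$. In that case use the bottom eigenvector of the single matrix $\sum_{i\le p}a_ia_i^{\mathrm T}$. The first claim of Lemma 8, with $U=I$, bounds its error by $Cn/m$. $\square$

## 4. Conclusions

For noiseless real Gaussian measurements in the range (3), no change to the index sets, the weights or the final step of the two-matrix method in [1] improves the order $n/m$, as long as the sets remain disjoint. With $k$ matrices the possible gain has order exactly $\sqrt k$. In particular, at any sufficiently large fixed ratio $m/n$, a bounded number of matrices beats the optimal spectral initializer of [7] by any prescribed factor.

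The steep weights have $O((n/k)\log m)$ bits, so that construction is not a proposal for floating-point computation. Theorem 1(iii) shows that some such cost is necessary: a large gain needs a dynamic range of at least $e^{\Omega(\sqrt n/k)}$. We have not determined the constant for weights of mixed sign, removed the logarithm in (iii), or treated complex or noisy measurements.

## Appendix A. Proof of Lemma 1

For $Z\sim\mathcal N(0,1)$, we have $\Pr(|Z|\le t)\le0.8t$ for all $t>0$, and $\Pr(|Z|\le t)\ge0.68t$ for $t\le1$. Chernoff's bound gives $\Pr(b_i<i/(2m))\le e^{-ci}$. For $i\le m/4$ it also gives $\Pr(b_i>4i/m)\le e^{-ci}$. Sum these over $i\ge\sqrt n$.

On the resulting event, a set of size $p\ge2\sqrt n$ has at least $p/2$ members with $b_i\ge p/(4m)$. This proves (5). The bound on $\|b\|^2$ is a chi-squared tail bound.

If $m/n\to\infty$, the number of $b_i\le tn/m$ is binomial with mean $(\sqrt{2/\pi}\,t+o(1))n$ for each fixed $t$. Chebyshev's inequality and monotonicity give $b_i=\sqrt{\pi/2}\,i/m+o(n/m)$, uniformly in $i\le Ln$. Squaring and summing proves (6). $\square$

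## Appendix B. Facts about Gaussian Matrices

Let $X$ be a $p\times N$ standard Gaussian matrix.

**(F1)** [16, Corollary 5.35; 17, Propositions 10.1 and 10.3]. With probability at least $1-2e^{-t^2/2}$, all singular values of $X$ are within $\sqrt{\min(p,N)}+t$ of $\sqrt{\max(p,N)}$. For a fixed matrix $\Theta$, we have $\mathbb E\|\Theta X\|\le\|\Theta\|_F+\sqrt N\|\Theta\|$. The norm exceeds this bound by $t\|\Theta\|$ with probability at most $e^{-t^2/2}$.

**(F2)** [17, Proposition 10.4]. If $N-p\ge4$ and $t\ge1$, then

$$\Pr\Big(\frac1{\sigma_{\min}(X)}\ge\frac{e\sqrt N}{N-p+1}\,t\Big)\le t^{-(N-p)}.$$

So for $p\le n/2$ and large $n$, each fixed moment of $\sqrt n/\sigma_{\min}(X)$ is bounded.

**(F3)** [18]. Let $p\le N$, and let $S$ be either the symmetric square root or the lower Cholesky factor of $XX^{\mathrm T}$. Then $S^{-1}X$ has orthonormal rows and is independent of $S$. The Cholesky factor has independent entries, standard normal below the diagonal, with $S_{ll}^2\sim\chi^2_{N-l+1}$.

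**(F4)** Let $p=O(n)$, and let $\Lambda$ be deterministic and diagonal with bounded nonnegative entries. Let $\mu\in\{0,1\}$. If $\mu=0$, assume also that $p\ge2n$ and that the $\Lambda_i$ are bounded away from zero. Then $n^{-1}\operatorname{tr}(\mu I+X^{\mathrm T}\Lambda X/n)^{-1}-t_n\to0$ in probability, where $t_n$ is the positive root of

$$\mu t+\frac1n\sum_i\frac{\Lambda_it}{1+\Lambda_it}=1.$$

This is the Marchenko–Pastur equation [19], applied along subsequences on which $p/n$ and the distribution of the $\Lambda_i$ converge. For $\mu=0$, (F1) keeps the spectrum away from zero.

## References

1. Luo, Q.; Lin, S.; Wang, H. A composite initialization method for phase retrieval. *Symmetry* **2021**, *13*.
2. Netrapalli, P.; Jain, P.; Sanghavi, S. Phase retrieval using alternating minimization. *IEEE Trans. Signal Process.* **2015**, *63*, 4814–4826.
3. Chen, P.; Fannjiang, A.; Liu, G.R. Phase retrieval by linear algebra. *SIAM J. Matrix Anal. Appl.* **2017**, *38*, 854–868.
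4. Wang, G.; Giannakis, G.B.; Saad, Y.; Chen, J. Phase retrieval via reweighted amplitude flow. *IEEE Trans. Signal Process.* **2018**, *66*, 2818–2833.
5. Lu, Y.M.; Li, G. Phase transitions of spectral initialization for high-dimensional non-convex estimation. *Inf. Inference* **2020**, *9*, 507–541.
6. Mondelli, M.; Montanari, A. Fundamental limits of weak recovery with applications to phase retrieval. *Found. Comput. Math.* **2019**, *19*, 703–773.
7. Luo, W.; Alghamdi, W.; Lu, Y.M. Optimal spectral initialization for signal recovery with applications to phase retrieval. *IEEE Trans. Signal Process.* **2019**, *67*, 2347–2356.
8. Maillard, A.; Krzakala, F.; Lu, Y.M.; Zdeborová, L. Construction of optimal spectral methods in phase retrieval. *arXiv* **2020**, arXiv:2012.04524.
9. Zhang, Y.; Ji, H.C.; Venkataramanan, R.; Mondelli, M. Optimal estimation in orthogonally invariant generalized linear models: Spectral initialization and approximate message passing. *arXiv* **2026**, arXiv:2602.09240.
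10. Behne, J.K.; Reeves, G. Fundamental limits for rank-one matrix estimation with groupwise heteroskedasticity. *arXiv* **2021**, arXiv:2106.11950.
11. Gill, R.D.; Levit, B.Y. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli* **1995**, *1*, 59–79.
12. Stoica, P.; Ng, B.C. On the Cramér–Rao bound under parametric constraints. *IEEE Signal Process. Lett.* **1998**, *5*, 177–179.
13. Gerchberg, R.W.; Saxton, W.O. A practical algorithm for the determination of phase from image and diffraction plane pictures. *Optik* **1972**, *35*, 237–246.
14. Waldspurger, I. Phase retrieval with random Gaussian sensing vectors by alternating projections. *IEEE Trans. Inf. Theory* **2018**, *64*, 3301–3312.
15. Leurgans, S.E.; Ross, R.T.; Abel, R.B. A decomposition for three-way arrays. *SIAM J. Matrix Anal. Appl.* **1993**, *14*, 1064–1083.
16. Vershynin, R. Introduction to the non-asymptotic analysis of random matrices. *arXiv* **2010**, arXiv:1011.3027.
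17. Halko, N.; Martinsson, P.G.; Tropp, J.A. Finding structure with randomness. *SIAM Rev.* **2011**, *53*, 217–288.
18. Muirhead, R.J. *Aspects of Multivariate Statistical Theory*; Wiley: New York, NY, USA, 1982.
19. Silverstein, J.W.; Bai, Z.D. On the empirical distribution of eigenvalues of a class of large dimensional random matrices. *J. Multivar. Anal.* **1995**, *54*, 175–192.
20. Davis, C.; Kahan, W.M. The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.* **1970**, *7*, 1–46.
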